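\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\SSI}{\operatorname{SSI}}
\newcommand{\BZI}{\operatorname{BZI}}
\newcommand{\Js}{\operatorname{Js}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The joint power of two players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Which pairs of power values can two players hold in a simple game if the number of further players is not restricted?
We determine the closure of this set for three power indices. For the Penrose-Banzhaf index its boundary is given by
Takagi's nowhere differentiable function, for the Shapley-Shubik index by integrals of Lebesgue's singular function,
and for the Johnston index there is no restriction beyond efficiency. All non-negative pairs with sum at most $c$ can be
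approximated arbitrarily well if and only if $c$ is at most $3/4$, $\pi/\sqrt{3}-1$, and $1$, respectively. As an
application we prove a conjecture of Kurz on the best approximation of the power distribution $(0.75,0.25,0,\dots,0)$
for every number of players. We also disprove his conjecture that this is the worst case for the Penrose-Banzhaf index.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}
\noindent
Suppose that the two founders of a company want to keep $65\%$ and $20\%$ of the voting power. They may admit as many
further shareholders as they like and may write any monotone voting rule into the statutes. If power is measured by the
Johnston index, they can come arbitrarily close to their goal. For the Shapley-Shubik and the Penrose-Banzhaf index they
cannot. Shares of $55\%$ and $25\%$ can be approximated for the Shapley-Shubik index, but still not for the
Penrose-Banzhaf index, where two players whose powers have this ratio hold at most $\frac{16}{21}$ together.
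Shares of $50\%$ and $25\%$ can be approximated for all three indices.

For a single player such restrictions were studied by Kurz \cite{kurz2018largest}. He found that for six indices the
largest possible power below $1$ tends to $\frac12$ as the number of players grows. For the three indices of our example
it tends to $1$, and the same game is extremal for all three. Here we ask what a second player can get at the same time,
and we give the exact answer for each of these three indices. The three regions are different, see
Theorems~\ref{thm_ssi}, \ref{thm_bzi}, and~\ref{thm_js}. For weighted games with six to nine players the attainable
Shapley-Shubik and Penrose-Banzhaf pairs were plotted in \cite[Section~7]{kurz2012inverse}. We are not aware of an
earlier description, or a conjectured one, of the limit sets.

The question is related to the \emph{inverse power index problem}, in which a game is sought whose power distribution is
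close to a prescribed one. Alon and Edelman \cite{alon2010inverse} proved that a Penrose-Banzhaf vector that is
concentrated on $k$ players lies near that of a game with only $k$ players. Their bound was improved in
\cite{kurz2016inverse}, where it is also shown that no such bound exists for the Johnston index. The standard test case
is the target $(0.75,0.25,0,\dots,0)$. On the basis of computations for small $n$, Kurz
\cite[Conjecture~1]{kurz2012inverse} conjectured that its $\Vert\cdot\Vert_1$-distance to every Shapley-Shubik vector is
at least $\frac13$, and that its distance to every Penrose-Banzhaf vector on $n$ players is at least a recursively defined
number with limit $\frac{14}{37}$, see also \cite[Conjecture~13]{kurz2014ready}. For the latter distance, the best
earlier bound for all $n$ that we know of is $\frac18$ \cite{kurz2016inverse}. We prove both parts of the conjecture in
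Theorem~\ref{thm_inverse}. In contrast, the Penrose-Banzhaf part of \cite[Conjecture~2]{kurz2012inverse}, which says that
no target is harder to approximate, fails for all $n\ge 5$.

Our tools come from discrete isoperimetry. For the Penrose-Banzhaf index we use the edge isoperimetric inequality for the
cube, see \cite{harper1964,hart1976}. For the Shapley-Shubik index we follow Ellis, Keller, and Lifshitz
\cite{ellis2019biased}, who derived a biased version of that inequality from the Kruskal-Katona theorem, and apply their
approach to a sum of two monotone functions.

\section{Preliminaries}
\label{sec_preliminaries}
\noindent
Let $N=\{1,\dots,n\}$ with $n\ge 2$. A \emph{simple game} is a monotone function $v\colon 2^N\to\{0,1\}$ with
$v(\emptyset)=0$ and $v(N)=1$. When we speak of a \emph{monotone function}, we also admit the constants $0$ and $1$.
A coalition $S$ is \emph{winning} if $v(S)=1$, and a member $i$ of a winning coalition $S$ is \emph{critical} if
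$v(S\backslash\{i\})=0$. In the \emph{weighted game} $[q;w_1,\dots,w_n]$ the winning coalitions are those of weight at
least $q$. Equivalently, the weight of the absent players has to be less than a suitable threshold.

For a monotone function $f$ let $\mu_p(f)$ be the probability that $f(S)=1$, where $S$ contains each player
independently with probability $p$. Let $\psi_i(p)$ be the expectation of $v(S\cup\{i\})-v(S\backslash\{i\})$. By the
chain rule, $\sum_i\psi_i(p)=\frac{\mathrm{d}}{\mathrm{d}p}\mu_p(v)$. The \emph{Shapley-Shubik index} and the
\emph{Penrose-Banzhaf index} are given by
$$
  \SSI_i(v)=\int_0^1\psi_i(p)\dd p\qquad\text{and}\qquad \BZI_i(v)=\frac{\psi_i(1/2)}{\sum_{j\in N}\psi_j(1/2)},
$$
cf.\ \cite{owen1972}. For the \emph{Johnston index} $\Js$, each winning coalition with at least one critical member
divides one unit equally among its critical members, and the totals are normalized to sum $1$. For each of these indices
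$\varphi$ let $\mathcal{A}(\varphi)$ be the closure of the set of pairs $(\varphi_1(v),\varphi_2(v))$, where $v$ runs
through the simple games with any number of players. This set is symmetric in its two coordinates and is contained in
$\Delta=\{(x,y)\in\mathbb{R}_{\ge0}^2\,:\,x+y\le 1\}$.

Put $R=N\backslash\{1,2\}$. For $A\subseteq\{1,2\}$ let $g_A(p)$ be the value of $\mu_p$ at the monotone function
$S\mapsto v(A\cup S)$ on $2^R$. We write $g_\emptyset,g_1,g_2,g_{12}$. From
$\psi_1=(1-p)(g_1-g_\emptyset)+p(g_{12}-g_2)$ and the analogous formula for $\psi_2$ we get
\begin{equation}
  \label{eq_sum_diff}
  \psi_1-\psi_2=g_1-g_2,\qquad \psi_1+\psi_2=2p\,g_{12}-2(1-p)\,g_\emptyset-(2p-1)(g_1+g_2).
\end{equation}

Next we describe the extremal games. Let $D_m=\{j/2^m\,:\,0\le j\le 2^m\}$. For $t\in D_m$ the \emph{lexicographic
function} $\ell_t$ on the subsets of $\{1,\dots,m\}$ has $\ell_t(S)=1$ if and only if $\sum_{j\notin S}2^{-j}<t$.
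Increasing $m$ only adds null players. For $t\in D_{n-2}$ we set
$$
  v_t=\left[2^{n-2}(3-t);\,2^{n-1},2^{n-2},\dots,2,1\right].
$$
In this game player~$1$ has a veto and $\{1,2\}$ is winning. If player~$1$ is present and player~$2$ is absent, then the
others decide according to $\ell_t$. For example, $v_{1/2}=[3;2,1,1]$ for $n=3$ and $v_{1/4}=[5;3,2,1,1]$ for $n=4$.

For $0<p<1$ let $U_p\in[0,1]$ be a random number whose binary digits are independent and equal to $0$ with probability
$p$. Its distribution function $L_p$ is known as \emph{Lebesgue's singular function}, see e.g.\ \cite{allaart2012}.
It is continuous and strictly increasing in $t\in[0,1]$ and non-decreasing in $p$. We have $L_{1/2}(t)=t$, and
$\mu_p(\ell_t)=L_p(t)$ for dyadic $t$. Moreover,
\begin{equation}
  \label{eq_L}
  L_p\!\left(\tfrac t2\right)=pL_p(t),\quad L_p\!\left(\tfrac{1+t}2\right)=p+(1-p)L_p(t),\quad L_p(1-t)=1-L_{1-p}(t).
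\end{equation}
We define
$$
  M(t)=\int_0^1L_p(t)\dd p,\qquad H(t)=\int_0^1(2p-1)L_p(t)\dd p,\qquad h=H\circ M^{-1},
$$
noting that $M$ is a continuous increasing bijection of $[0,1]$. These functions are easy to evaluate. Write a finite or
infinite binary expansion of $t$ as $\sum_{b\ge0}2^{-(a_b+b)}$ with $1\le a_0\le a_1\le\cdots$. Considering the first digit
in which $U_p$ differs from $t$ gives $L_p(t)=\sum_b p^{a_b}(1-p)^b$, so that
\begin{equation}
  \label{eq_series}
  M(t)=\sum_{b}\frac{a_b!\,b!}{(a_b+b+1)!}\qquad\text{and}\qquad H(t)=\sum_{b}\frac{(a_b-b)\,a_b!\,b!}{(a_b+b+2)!}.
\end{equation}

The \emph{Takagi function} is $\tau(t)=\sum_{i\ge0}2^{-i}\operatorname{dist}(2^it,\mathbb{Z})$. It is continuous and nowhere
differentiable, see \cite{allaart2012}. Termwise comparison gives $\tau(1-t)=\tau(t)$ and
$\tau(s\pm t)\le\tau(s)+\tau(t)$. Let $\tau_j$ be the sum of the first $j$ terms. For $t\in[0,1]$ we have
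\begin{equation}
  \label{eq_tau}
  \tau(t)\ge\tau_2(t)=\min\left\{2t,\,2(1-t),\,\tfrac12\right\}\ge t(1-t).
\end{equation}
From $\tau(t)=\sum_{i\ge0}4^{-i}\tau_2(4^it)$ one obtains the well-known maximum $\frac23$ of $\tau$, which is attained,
e.g., at $\frac25$ and $\frac35$.

Finally, the \emph{$j$-shadow} of a family of $k$-sets consists of all $j$-sets contained in one of its members.
The \emph{colexicographic order} sorts the $k$-sets $T$ of positive integers by $\sum_{i\in T}2^i$. The Kruskal-Katona
theorem \cite{katona1968,kruskal1963} states the following. If $\mathcal{C}$ is an initial segment of this order,
$\mathcal{F}$ is a finite family of $k$-sets with $|\mathcal{F}|\ge|\mathcal{C}|$, and $j<k$, then the $j$-shadow of
$\mathcal{F}$ is at least as large as that of $\mathcal{C}$.

\section{Results}
\label{sec_results}
\noindent
We start with a comparison lemma. For $f'=0$ it is a form of the biased isoperimetric inequality
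\cite[Theorem~1.9]{ellis2019biased}. The second summand is handled by a disjoint union, as in the usual proof that the
minimum size of a shadow is subadditive.

\begin{lemma}
  \label{lemma_crossing}
  Let $f,f'$ be monotone functions, $G(p)=\mu_p(f)+\mu_p(f')$, $t\in[0,1]$, and $0<p<q<1$.
  If $G(p)\ge L_p(t)$, then $G(q)\ge L_q(t)$.
\end{lemma}
\begin{proof}
  The case $t=0$ is trivial. Approximating $t$ from below, we may assume $t\in D_m$ and $G(p)>L_p(t)$. By adding null
  players we regard $f$, $f'$, and $\ell_t$ as functions on the subsets of $V=\{1,\dots,\nu\}$. Let $\mathcal{F}_i$,
  $\mathcal{F}'_i$, and $\mathcal{C}_i$ be the families of $i$-sets $T\subseteq V$ such that the respective function has
  value $1$ at $V\backslash T$. Put $k=\lfloor(1-p)\nu\rfloor$ and $j=\lfloor(1-q)\nu\rfloor$. Since $f$ depends on a fixed
  set of players, $|\mathcal{F}_k|/\binom{\nu}{k}\to\mu_p(f)$ and $|\mathcal{F}_j|/\binom{\nu}{j}\to\mu_q(f)$ as
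  $\nu\to\infty$, and likewise for $f'$ and $\ell_t$. So, for large $\nu$ we have $1\le j<k\le\nu-m$ and
  $|\mathcal{F}_k|+|\mathcal{F}'_k|\ge|\mathcal{C}_k|$.

  The family $\mathcal{C}_k$ consists of the $k$-sets with $\sum_{i\in T}2^{-i}<t$. After relabeling $i\mapsto\nu+1-i$
  it is an initial segment of the colexicographic order. Its $j$-shadow is $\mathcal{C}_j$, since every member of
  $\mathcal{C}_j$ can be extended by $k-j$ null players. Now place $\mathcal{F}_k$ and $\mathcal{F}'_k$ on two disjoint
  copies of $V$. By monotonicity the $j$-shadow of their union has at most $|\mathcal{F}_j|+|\mathcal{F}'_j|$ members.
  The Kruskal-Katona theorem gives $|\mathcal{F}_j|+|\mathcal{F}'_j|\ge|\mathcal{C}_j|$. Dividing by $\binom{\nu}{j}$ and
  letting $\nu\to\infty$ finishes the proof.
\end{proof}

\begin{lemma}
  \label{lemma_h}
  \begin{enumerate}
    \item[(a)] We have $H(1-t)=H(t)$ and $h(1-\delta)=h(\delta)$.
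    \item[(b)] The maximum of $H$, and so of $h$, is $H(\frac13)=H(\frac23)=2-\pi/\sqrt3$.
    \item[(c)] For $\frac14\le t\le\frac34$ we have $H(t)\ge\frac16$.
    \item[(d)] The function $h$ is $1$-Lipschitz. For each dyadic $t\in(0,1)$ it has left derivative $-1$ and right
    derivative $1$ at $M(t)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) The last identity in (\ref{eq_L}) gives $M(1-t)=1-M(t)$ and $H(1-t)=H(t)$.

  (b) Let $c(a,b)=(a-b)\,a!\,b!/(a+b+2)!$. This is positive exactly if $a>b$. In that case
  $$
    \frac{c(a+1,b)}{c(a,b)}=1-\frac{(b+1)(a-b-1)}{(a-b)(a+b+3)}\le 1.
  $$
  So, every term of the series (\ref{eq_series}) for $H$ is maximal if $a_b=b+1$ for all $b\ge 0$, which gives $t=\frac23$.
  Then $L_p(\frac23)=p/(1-p+p^2)$ and
  $$
    H\!\left(\tfrac23\right)=\int_0^1\frac{p(2p-1)}{1-p+p^2}\dd p=2-\frac32\int_0^1\frac{\mathrm{d}p}{1-p+p^2}
    =2-\frac{\pi}{\sqrt3}.
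  $$

  (c) By (a) we may assume $t\ge\frac12$, so that $L_p(t)=p+p(1-p)L_p(4t-2)$. The first summand contributes $\frac16$ to
  $H(t)$. Pairing $p$ with $1-p$ shows that the contribution of the second is non-negative, since $L_p(4t-2)$ is
  non-decreasing in $p$.

  (d) For $t<t'$ the quotient $(H(t')-H(t))/(M(t')-M(t))$ is the mean of $2p-1$ with respect to the probability density
  proportional to $L_p(t')-L_p(t)$. Thus, it lies in $[-1,1]$. Now let $t\in D_m\backslash\{1\}$ and $t'=t+2^{-m}s$ with
  $2^{-j-1}\le s\le2^{-j}$. Then $L_p(t')-L_p(t)=p^a(1-p)^bL_p(s)$, where $a$ and $b$ count the zeros and ones among the
  first $m$ digits of $t$, and $p^{j+1}\le L_p(s)\le p^j$. Hence $[0,1-\varepsilon]$ has mass at most
  $(1-\varepsilon)^j/\int_0^1p^{a+j+1}(1-p)^b\dd p$, which tends to $0$ as $j\to\infty$. So, the right derivative is $1$.
  The left derivative follows from (a).
\end{proof}

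\begin{theorem}
  \label{thm_ssi}
  We have
  $$
    \mathcal{A}(\SSI)=\big\{(x,y)\in\Delta\,:\,x+y\le 1-h(|x-y|)\big\}.
  $$
  Every point of this set with $x\ge y$ can be approximated by weighted games in which players~$1$ and~$2$ have the
  largest and the second largest weight.
\end{theorem}
\begin{proof}
  Let $v$ be a simple game, $x=\SSI_1(v)$, $y=\SSI_2(v)$, and assume $\delta:=x-y\ge0$. Set
  $G(p)=g_2(p)+1-g_1(1-p)$. Here $1-g_1(1-p)$ is the value of $\mu_p$ at the monotone function
  $S\mapsto 1-v(\{1\}\cup(R\backslash S))$, so that Lemma~\ref{lemma_crossing} applies to $G$. From (\ref{eq_sum_diff}),
  $g_{12}\le1$, and $g_\emptyset\ge0$ we obtain $\int_0^1G(p)\dd p=1-\delta$ and
  $$
    1-x-y\ge\int_0^1(2p-1)\big(g_1(p)+g_2(p)\big)\dd p=\int_0^1(2p-1)G(p)\dd p.
  $$
  Choose $t$ with $M(t)=1-\delta$. Due to Lemma~\ref{lemma_crossing} there is a $p_0\in[0,1]$ with
  $(p-p_0)(G(p)-L_p(t))\ge0$ for all $0<p<1$. Since $G(p)-L_p(t)$ has integral zero,
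  $$
    \int_0^1(2p-1)\big(G(p)-L_p(t)\big)\dd p=2\int_0^1(p-p_0)\big(G(p)-L_p(t)\big)\dd p\ge0.
  $$
  Thus, $1-x-y\ge H(t)=h(1-\delta)=h(\delta)$. As $h$ is continuous, the inequality holds on all of $\mathcal{A}(\SSI)$.

  For the converse it suffices, by continuity, to fix $0<\delta<1$ and to approximate $(y+\delta,y)$ for every
  $0<y\le(1-\delta-h(\delta))/2$. We combine binary weights with an ocean of small players in the sense of
  \cite{shapiro1978}. Let $P$ be uniform on $(0,1)$ and, given $P=p$, let $U$ be distributed as $U_p$. For
  $\lambda\in[0,1]$ the random variable $Z_\lambda=\lambda U+(1-\lambda)(1-P)\in[0,1]$ has no atoms. Let $\theta_\lambda$ be
  the least number with $\Pr(Z_\lambda\le\theta_\lambda)=\delta$, and put
  $$
    \eta(\lambda)=\mathbb{E}\big[P\cdot\mathbf{1}(\theta_\lambda\le Z_\lambda<\theta_\lambda+\lambda)\big].
  $$
  From $|Z_\lambda-Z_{\lambda'}|\le|\lambda-\lambda'|$ we get $|\theta_\lambda-\theta_{\lambda'}|\le|\lambda-\lambda'|$.
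  Since there are no atoms, $\eta$ is continuous by dominated convergence. We have $\eta(0)=0$, $M(\theta_1)=\delta$, and
  $$
    \eta(1)=\int_0^1p\big(1-L_p(\theta_1)\big)\dd p=\frac{1-\delta-h(\delta)}{2}.
  $$
  So, $\eta(\lambda)=y$ for some $0<\lambda\le1$.

  Give weight $2$ to player~$1$ and weight $\lambda$ to player~$2$. Add $k$ players with weights
  $\lambda/2,\dots,\lambda/2^k$ and $k$ players of weight $(1-\lambda)/k$. For large $k$ the first two weights are the
  largest. A coalition wins if the absent weight is less than $\theta_\lambda+\lambda$. Then $g_\emptyset=g_2=0$. For fixed
  $p$ and $k\to\infty$, the absent weight in $R$ converges in distribution to the atomless variable
  $\lambda U_p+(1-\lambda)(1-p)$. Hence $g_1(p)\to\Pr(Z_\lambda<\theta_\lambda\mid P=p)$ and
  $g_{12}(p)\to\Pr(Z_\lambda<\theta_\lambda+\lambda\mid P=p)$. We conclude
  $\SSI_1-\SSI_2=\int_0^1g_1\dd p\to\delta$ and $\SSI_2=\int_0^1p(g_{12}-g_1)\dd p\to y$.
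\end{proof}

For $x\ge y$ the outer boundary is parameterized by $X=\frac12(1+M-H)$ and $Y=\frac12(1-M-H)$, i.e.,
$$
  X(t)=\frac12+\int_0^1(1-p)L_p(t)\dd p\qquad\text{and}\qquad Y(t)=\frac12-\int_0^1pL_p(t)\dd p.
$$
For dyadic $t$ this point is attained by $v_t$. By Lemma~\ref{lemma_h}(d) these points form a dense set of corners of the
curve. The function $X$ is strictly increasing and $Y$ is strictly decreasing. Theorem~\ref{thm_ssi} shows that every simple
game with $\SSI_1(v)\ge\SSI_2(v)$ satisfies
\begin{equation}
  \label{eq_XY}
  \SSI_1(v)\le X(t)\quad\text{and}\quad\SSI_2(v)\le Y(t)\quad\text{for some }t\in[0,1].
\end{equation}
This bounds the second largest player in terms of the largest one.

\begin{proposition}
  \label{prop_second}
  Let $k\ge2$ be an integer and $v$ be a simple game on any number of players. If $\SSI_1(v)\ge\frac{k-1}{k}$, then
  $\SSI_j(v)\le\frac{1}{k(k-1)}$ for all $j\neq1$.
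\end{proposition}
\begin{proof}
  For $t_0=1-2^{2-k}$ we have $L_p(t_0)=1-(1-p)^{k-2}$, so that $X(t_0)=\frac{k-1}{k}$ and $Y(t_0)=\frac1{k(k-1)}$.
  We may assume $j=2$. Then the number $t$ in (\ref{eq_XY}) is at least $t_0$.
\end{proof}

The bound is attained by the game $[k-1;k-1,1,\dots,1]$ on $k$ players, which is the extremal game of
\cite{kurz2018largest}.

\medskip

We turn to the Penrose-Banzhaf index. Part (a) of the next lemma is the edge isoperimetric inequality for monotone
functions. We include its derivation from Lemma~\ref{lemma_crossing}, cf.\ \cite{ellis2019biased}. The equality statement is
a case of an identity of Hata and Yamaguti \cite{hata1984}.

\begin{lemma}
  \label{lemma_takagi}
  \begin{enumerate}
    \item[(a)] If $f$ is monotone and $t=\mu_{1/2}(f)$, then the derivative of $\mu_p(f)$ at $p=\frac12$ is at least
    $2\tau(t)$. Equality holds for $f=\ell_t$.
    \item[(b)] For all $s,t\in[0,1]$ we have $\tau(s)+\tau(st)\ge s\,\tau(t)$.
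  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) For dyadic $t$ let $I(t)$ be the derivative of $L_p(t)$ with respect to $p$ at $\frac12$. Then $I(0)=I(1)=0$, and
  (\ref{eq_L}) gives $I(\frac t2)=t+\frac12I(t)$ and $I(\frac{1+t}{2})=1-t+\frac12I(t)$. The function $2\tau$ satisfies the
  same equations, so that $I(t)=2\tau(t)$. Lemma~\ref{lemma_crossing} with $f'=0$ gives $\mu_q(f)\ge L_q(t)$ for
  $q\ge\frac12$, with equality at $q=\frac12$. This implies the inequality.

  (b) Applying (a) to the product of $\ell_a$ and $\ell_b$ on disjoint sets of players gives
  $\tau(ab)\le a\tau(b)+b\tau(a)$ for dyadic $a,b$, and by continuity for all $a,b\in[0,1]$. Thus,
  $$
    \tau(t)\le\tau(st)+\tau\big((1-s)t\big)\le\tau(st)+(1-s)\tau(t)+t\,\tau(s),
  $$
  and the claim follows from $t\le1$.
\end{proof}

\begin{lemma}
  \label{lemma_parameters}
  Let $v$ be a simple game on $n$ players with $\BZI_1(v)\ge\BZI_2(v)$. Then there are $d\le s$ in $D_{n-2}$ and
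  $\rho\ge\tau(s)+\tau(d)$ with
  $$
    \big(\BZI_1(v),\BZI_2(v)\big)=\frac{(s+d,\,s-d)}{2s+\rho}.
  $$
  Conversely, for all $d\le s$ in $D_{n-2}$ with $s>0$, this pair is attained with $\rho=\tau(s)+\tau(d)$ by a weighted game
  on $n$ players. In particular,
  \begin{equation}
    \label{eq_bzi_vt}
    \big(\BZI_1(v_t),\BZI_2(v_t)\big)=\frac{(1+t,\,1-t)}{2+\tau(t)}.
  \end{equation}
\end{lemma}
\begin{proof}
  We evaluate all functions at $p=\frac12$ and set $s=g_{12}-g_\emptyset$, $d=g_1-g_2$, and $\rho=2\sum_{j\in R}\psi_j$.
  By (\ref{eq_sum_diff}) we have $2\psi_1=s+d$ and $2\psi_2=s-d$, so that $0\le d\le s$. Conditioning on the first two
  players and using Lemma~\ref{lemma_takagi}(a) gives
  $$
    \rho=\frac12\sum_{A\subseteq\{1,2\}}g_A'\ge\tau(g_{12})+\tau(g_\emptyset)+\tau(g_1)+\tau(g_2)\ge\tau(s)+\tau(d).
  $$
  For the converse take the weights $1,s-d,2^{-1},\dots,2^{-(n-2)}$ and let a coalition win if the absent weight is less
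  than $s$. The functions induced on $R$ by $\emptyset$, $\{2\}$, $\{1\}$, and $\{1,2\}$ are $0$, $0$, $\ell_d$, and
  $\ell_s$, so that equality holds throughout. For $s=1$ this game is $v_d$.
\end{proof}

\begin{theorem}
  \label{thm_bzi}
  The set $\mathcal{A}(\BZI)$ consists of $(0,0)$ and of all other points $(x,y)\in\Delta$ with
  $$
    x+y\le\frac{2}{2+\tau\!\left(\frac{|x-y|}{x+y}\right)}.
  $$
  Every point of this set can be approximated by weighted games.
\end{theorem}
\begin{proof}
  The stated set is closed, and we may assume $x\ge y$ and $x>0$. If $(x,y)$ belongs to a simple game, then
  $t:=\frac{x-y}{x+y}=\frac ds$ in the notation of Lemma~\ref{lemma_parameters}. Lemma~\ref{lemma_takagi}(b) gives
  $\rho\ge s\,\tau(t)$, so that $x+y=\frac{2s}{2s+\rho}\le\frac{2}{2+\tau(t)}$.

  Conversely, fix $t\in[0,1]$. By Lemma~\ref{lemma_parameters} and the continuity of $\tau$, for each $s\in(0,1]$ the point
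  with
  $$
    \frac{x-y}{x+y}=t\qquad\text{and}\qquad x+y=\frac{2s}{2s+\tau(s)+\tau(st)}
  $$
  can be approximated by weighted games. The last expression is continuous in $s$ and equals $\frac2{2+\tau(t)}$ for $s=1$.
  For $s=2^{-k}$ it is at most $\frac{2}{2+k}$, since $\tau(2^{-k})=k2^{-k}$. So, it takes every value in
  $\big(0,\frac2{2+\tau(t)}\big]$.
\end{proof}

The bound is attained by all games $v_t$. For the Penrose-Banzhaf index these games are even optimal for each fixed number
of players.

\begin{theorem}
  \label{thm_domination}
  For each simple game $v$ on $n\ge2$ players with $\BZI_1(v)\ge\BZI_2(v)$ there is a $t\in D_{n-2}$ with
  $\BZI_1(v)\le\BZI_1(v_t)$ and $\BZI_2(v)\le\BZI_2(v_t)$.
\end{theorem}
\begin{proof}
  Take $s,d,\rho$ from Lemma~\ref{lemma_parameters} and choose $t=d$. We may assume $s>0$ and $\rho=\tau(s)+\tau(d)$, since
  decreasing $\rho$ does not decrease the two power values. By (\ref{eq_tau}) we have
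  \begin{align*}
    (1+d)(2s+\rho)-(s+d)\big(2+\tau(d)\big)&=(1+d)\tau(s)+(1-s)\tau(d)-2d(1-s)\\
    &\ge(1-s)(1+d)(s-d)\ge0.
  \end{align*}
  Moreover, $(1-d)(2s+\rho)\ge(1-d)s\,(2+\tau(d))\ge(s-d)(2+\tau(d))$. In view of (\ref{eq_bzi_vt}), these are the two
  claimed inequalities.
\end{proof}

The Johnston index behaves differently. The absence of an Alon-Edelman type bound, shown in \cite{kurz2016inverse}, takes
the following form for two players.

\begin{theorem}
  \label{thm_js}
  We have $\mathcal{A}(\Js)=\Delta$.
\end{theorem}
\begin{proof}
  Take large players $1,\dots,k$ with $k\ge2$, further $m$ small players, and integers $1\le\alpha\le\beta\le m$. A coalition
  $S$ with $j$ small members wins if $\{1,\dots,k\}\subseteq S$, or if $\{1,2\}\subseteq S$ and $j\ge\alpha$, or if $1\in S$
  and $j\ge\beta$. Fix a set of $j\notin\{\alpha,\beta\}$ small players and consider its $2^k$ extensions by large players.
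  No small player is critical in any of them. For $j<\alpha$ they distribute one unit in total, equally among the large
  players. For $\alpha<j<\beta$ they distribute $2^{k-2}$ units, equally among players~$1$ and~$2$. For $j>\beta$ they give
  $2^{k-1}$ units to player~$1$.

  Now let $m\to\infty$ for fixed $k$. Each single value of $j$ accounts for a fraction $O(m^{-1/2})$ of the sets of small
  players. So, the values $\alpha$ and $\beta$ are negligible, and they can be chosen such that the frequencies of the three
  cases tend to any given probability vector. Thus, $\mathcal{A}(\Js)$ contains the convex hull of $(\frac1k,\frac1k)$,
  $(\frac12,\frac12)$, and $(1,0)$. The statement follows by letting $k\to\infty$ and by symmetry.
\end{proof}

\medskip

We now apply these results to the inverse power index problem. For $\frac12\le\sigma\le1$ let $e_\varphi(\sigma,n)$ be the
minimum of $\Vert\varphi(v)-(\sigma,1-\sigma,0,\dots,0)\Vert_1$ over all simple games $v$ on $n$ players. Both vectors sum to
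$1$, so that with $x=\varphi_1(v)$ and $y=\varphi_2(v)$ their distance equals
\begin{equation}
  \label{eq_distance}
  2\max\{\sigma-x,\;1-\sigma-y,\;1-x-y\}.
\end{equation}
If $x<y$, then exchanging the two players does not increase this value. So, we may always assume $x\ge y$. Since
(\ref{eq_distance}) is non-increasing in $x$ and $y$, Theorem~\ref{thm_domination} shows that $e_{\BZI}(\sigma,n)$ is attained
by one of the games $v_t$ with $t\in D_{n-2}$.

\begin{theorem}
  \label{thm_inverse}
  Let $n\ge3$, $k=\lceil n/2\rceil$, and $Q=4^{k-1}$. Then $e_{\SSI}(\frac34,n)=\frac13$ and
  $$
    e_{\BZI}\!\left(\tfrac34,n\right)=
    \begin{cases}
      \dfrac{14Q+4}{37Q+2}&\text{if $k$ is even},\\[3mm]
      \dfrac{14Q+1}{37Q-22}&\text{if $k$ is odd}.
    \end{cases}
  $$
  Both minima are attained by weighted games.
\end{theorem}
\begin{proof}
  For the Shapley-Shubik index take $t$ as in (\ref{eq_XY}). If $t\le\frac14$, then $x\le X(\frac14)=\frac7{12}$. If
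  $t\ge\frac34$, then $y\le Y(\frac34)=\frac1{12}$. Otherwise $1-x-y\ge H(t)\ge\frac16$ by Lemma~\ref{lemma_h}(c). In all
  three cases (\ref{eq_distance}) is at least $\frac13$. Equality holds for $v_{1/2}$, where $(x,y)=(\frac23,\frac16)$.

  For the Penrose-Banzhaf index we put $u=1-t$ and
  $$
    x(u)=\frac{2-u}{2+\tau(u)},\qquad y(u)=\frac{u}{2+\tau(u)},\qquad r(u)=\frac{\tau(u)}{2+\tau(u)}.
  $$
  We have to minimize $\Phi(u)=2\max\{\frac34-x(u),\frac14-y(u),r(u)\}$ over $D_{n-2}$. With $m=2k-2$ we have $Q=2^m$ and
  $D_{m-1}\subseteq D_{n-2}\subseteq D_m$. By (\ref{eq_tau}), $r(u)\ge\frac15$ on $[\frac12,\frac34]$ and $x(u)\le\frac12$ on
  $[\frac34,1]$. Thus, $\Phi(u)\ge\frac25$ for $u\ge\frac12$. The claimed minimum is at most $\frac25$, so that it remains to
  consider $u\le\frac12$.

  Let $a_j<b_j$ be the two neighbors in $D_j$ of $\frac3{20}$, whose binary expansion is $0.00\overline{1001}$. We have
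  $\tau\ge\tau_j$, with equality on $D_j$. Between consecutive points of $D_j$ the function $\tau_j$ is affine, and its slope
  is the number of zeros minus the number of ones among the first $j$ digits. On $[a_j,b_j]$, for $j=1,2,\dots$, these slopes
  are $1,2$ followed by the period $1,2,3,2$. So, for $j\ge2$ the slope of $\tau_j$ on the other half of $[a_{j-1},b_{j-1}]$
  lies in $[0,4]$. This gives $\tau(u)\ge\tau(b_j)$ on $[b_j,b_{j-1}]$ and $\tau(u)\ge\tau(a_j)-4(a_j-u)$ on $[a_{j-1},a_j]$.
  Writing $a=a_m$ and $b=b_m$ and combining these inequalities for $2\le j\le m$, we obtain
  $$
    \tau(u)\ge\tau(b)\ \text{ for }b\le u\le\tfrac12,\qquad \tau(u)\ge\tau(a)-4(a-u)\ \text{ for }0\le u\le a.
  $$
  In the first range $\Phi(u)\ge B:=2r(b)$. In the second range
  $$
    a\big(2+\tau(u)\big)-u\big(2+\tau(a)\big)\ge(a-u)\big(2+\tau(a)-4a\big)\ge0,
  $$
  so that $y(u)\le y(a)$ and $\Phi(u)\ge A:=\frac12-2y(a)$. No point of $D_m$ lies strictly between $a$ and $b$.

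  Next we compute $A$ and $B$. The fractional part $z$ of $\frac{3Q}{20}$ is $\frac35$ for even $k$ and $\frac25$ for odd
  $k$. We have $a=\frac3{20}-\frac zQ$, $b=a+\frac1Q$, $\tau(z)=\frac23$, and
  $\tau(\frac3{20})=\frac3{10}+\frac14\tau(\frac35)=\frac7{15}$. Since $m$ is even, $\tau_m$ has slope $2$ on $[a,b]$. From
  $\tau(\frac3{20})=\tau_m(\frac3{20})+\tau(z)/Q$ we get
  $$
    \tau(a)=\frac7{15}-\frac{2z+2/3}{Q}\qquad\text{and}\qquad\tau(b)=\tau(a)+\frac2Q.
  $$
  For even $k$ this yields
  $$
    B=\frac{14Q+4}{37Q+2}<\frac{14Q+4}{37Q-28}=A.
  $$
  Here $x(b)=\frac34\cdot\frac{37Q-8}{37Q+2}\le\frac34$ and $y(b)=\frac14\cdot\frac{9Q+24}{37Q+2}\le\frac14$, so that
  $\Phi(b)=B$. For odd $k$ we have $Q\ge16$ and
  $$
    A=\frac{14Q+1}{37Q-22}<\frac{14Q+16}{37Q+8}=B.
  $$
  Here $x(a)=\frac34\cdot\frac{37Q+8}{37Q-22}\ge\frac34$, so that $\Phi(a)=A$.

  It remains to check that the minimum is attained in $D_{n-2}$. For odd $k$ the integer $Qa=(3Q-8)/20$ is even, and for even
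  $k\ge4$ the integer $Qb=(3Q+8)/20$ is even. So, the respective point lies in $D_{m-1}$. For $k=2$ we use
  $\Phi(\frac12)=\frac25=B$.
\end{proof}

For $k=2,3,\dots$ we obtain $\frac25,\frac{15}{38},\frac{30}{79},\frac{239}{630},\frac{478}{1263},\dots$, with limit
$\frac{14}{37}$. The two formulas agree with the closed expressions given in \cite{kurz2012inverse} for the conjectured
bound. For $n=2$ both distances equal $\frac12$, so that \cite[Conjecture~1]{kurz2012inverse} holds for all $n\ge2$. The
constant $\frac{14}{37}$ comes from the point where the curve (\ref{eq_bzi_vt}) meets the line $x=\frac34$ at
$t=\frac{17}{20}$.

\section{Conclusion}
\label{sec_conclusion}
\noindent
The indices $\SSI$, $\BZI$, and $\Js$ belong to the same class with respect to the power of the largest player
\cite{kurz2018largest}. We have seen that a second player separates them. The difference can be expressed by one number for
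each index.

\begin{theorem}
  \label{thm_summary}
  Let $c_\varphi$ be the largest $c\le 1$ such that $\mathcal{A}(\varphi)$ contains all $(x,y)\in\Delta$ with $x+y\le c$. Then
  $$
    c_{\BZI}=\frac34,\qquad c_{\SSI}=\frac{\pi}{\sqrt3}-1\approx0.8138,\qquad c_{\Js}=1.
  $$
\end{theorem}
\begin{proof}
  Combine Theorems~\ref{thm_ssi}, \ref{thm_bzi}, and~\ref{thm_js} with $\max\tau=\frac23$ and Lemma~\ref{lemma_h}(b). For the
  Shapley-Shubik index note that $h$ is maximal at $M(\frac13)<\frac12$, and that this value of $x-y$ occurs in $\Delta$ for
  every sum $x+y\in[\frac12,1]$.
\end{proof}

We also obtain the worst case of the inverse power index problem among all targets that are supported on two players.

\begin{proposition}
  \label{prop_worst}
  For each $n\ge3$ we have $\max_\sigma e_{\SSI}(\sigma,n)=\frac13$ and
  $\max_\sigma e_{\BZI}(\sigma,n)=e_{\BZI}(\frac7{10},n)=\frac25$.
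\end{proposition}
\begin{proof}
  For the upper bounds insert $v_0$, $v_{1/2}$, and $v_1$ into (\ref{eq_distance}). For $\SSI$ use them on
  $[\frac12,\frac23]$, $[\frac23,\frac56]$, and $[\frac56,1]$, respectively, and for $\BZI$ on $[\frac12,\frac7{10}]$,
  $[\frac7{10},\frac45]$, and $[\frac45,1]$. The lower bound for $\SSI$ is contained in Theorem~\ref{thm_inverse}. By
  (\ref{eq_tau}), the pair $(x,y)$ in (\ref{eq_bzi_vt}) satisfies $x\le\frac12$ for $t\le\frac14$, $1-x-y\ge\frac15$ for
  $\frac14\le t\le\frac34$, and $y\le\frac1{10}$ for $t\ge\frac34$. For $\sigma=\frac7{10}$ the distance
  (\ref{eq_distance}) is therefore at least $\frac25$.
\end{proof}

For $n\ge5$ we have $e_{\BZI}(\frac34,n)\le\frac{15}{38}<\frac25$. So, $(0.7,0.3,0,\dots,0)$ is a counterexample to the
Penrose-Banzhaf part of \cite[Conjecture~2]{kurz2012inverse}. The Shapley-Shubik part, which claims an error of at most
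$\frac13$ for every target, is confirmed here only for targets supported on two players.

One may additionally require that players~$1$ and~$2$ are the two most powerful ones. By Theorem~\ref{thm_ssi} this does not
change the Shapley-Shubik region. For the Penrose-Banzhaf index the games $v_t$ still attain the outer boundary, but we have
not determined which points below it remain. Explicit descriptions of the regions for three or more players are left open as
well.

\end{document}
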